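# The Price of Non-Concave Objectives in Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Multi-Objective Reinforcement Learning (MORL), an agent collects $M$ rewards and is judged by a scalarization of their expected returns. If the scalarization is concave and the map from policy parameters to returns is suitably invertible, $\tilde O(\mathrm{poly}(M)/\varepsilon^2)$ samples suffice to find an $\varepsilon$-optimal parameter, whatever the size of the state space. We determine how far concavity can be relaxed in this result. If $k$ objectives enter non-concavely, the best rate that is polynomial in $M$ is $\varepsilon^{-2-k/2}$, up to logarithms. The rate $\varepsilon^{-2}$ remains attainable for every scalarization, but as $\varepsilon\to0$ its optimal constant is $M^{\Theta(\sqrt M)}$, and one non-concave objective already forces this constant. The lower bounds hold for all algorithms.

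## Introduction

Global guarantees for policy optimization in MORL usually assume a concave scalarization $f$. Concavity expresses diminishing returns. It excludes, for instance, an objective that becomes valuable only near a service threshold.

Bai, Agarwal, and Aggarwal (2022) analyzed policy gradients for concave $f$. Guidobene, Benedetti, and Arapovic (2025) state a global bound of $\tilde O(M^5/\varepsilon^2)$ samples. They take the invertibility assumption of Zhang et al. (2021) and impose it on the $M$ returns instead of the occupancy measure. Ganesh and Aggarwal (2026) obtain the rate $\tilde O(\varepsilon^{-2})$, up to an approximation error, for Fisher non-degenerate policies and concave $f$. Wang (2026) gives near-minimax bounds for linear scalarizations in tabular models.

In the setting of Guidobene et al., $f$ is known and the returns can be estimated, so one may hope to dispense with concavity. The usual obstacle seems absent. Noisy black-box optimization of a $C^2$ function of $k$ variables costs about $\varepsilon^{-2-k/2}$ samples, because a bump of width $\sqrt\varepsilon$ can hide anywhere (see Wang, Balakrishnan, and Singh 2018). In policy optimization, importance sampling evaluates a whole neighborhood of policies at once (Papini et al. 2019; Metelli et al. 2021), and such bumps cannot hide. We show that the *concave* objectives provide the room to hide them again.

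**Main results.** We keep the other assumptions of Guidobene et al. and prove the following.

- For a fixed number $k\ge1$ of non-concave objectives, $\tilde O(M^4\varepsilon^{-2-k/2})$ trajectories suffice. Once $M\gtrsim\ln^2(1/\varepsilon)$, every algorithm needs $\tilde\Omega(M^2\varepsilon^{-2-k/2})$. Thus one non-concave objective raises the exponent from $2$ to $5/2$.
- If the other objectives are $\mu$-strongly concave, the factor $\varepsilon^{-k/2}$ becomes $(\varepsilon+\mu)^{-k/2}$ in both bounds.
- For large $M$, all $1\le k\le M$ and $\varepsilon+\mu\le M^{-2}$, the minimax number $N^*$ of trajectories satisfies
$$\ln(\varepsilon^2N^*)=\Theta\Big(\min\Big\{k\ln\tfrac1{\varepsilon+\mu},\ \sqrt M\,\ln\min\{M,\ln\tfrac1\varepsilon\}\Big\}\Big).$$
- For a fixed $C^2$ utility $u$ with $u'>0$, the scalarization $\sum_mu(J_m)$ admits a sample bound polynomial in $M$ and $1/\varepsilon$ if and only if $u$ is concave.

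We know of no earlier upper or lower bounds on the sample complexity of global optimization for non-concave scalarizations under these assumptions.

## Problem Formulation

**Problem Setting**

The MDP has finite state and action sets, discount $\gamma\in(0,1)$ and rewards $\mathbf r(s,a)\in\mathbb R^M$. Policies $\pi_\theta$ are indexed by a closed convex set $\Theta\subseteq\mathbb R^d$ with non-empty interior. Put
$$\mathbf r_h(\theta)=\mathbb E_{\pi_\theta}[\mathbf r(s_h,a_h)],\qquad \mathbf J(\theta)=\sum_{h\ge0}\gamma^h\mathbf r_h(\theta),\qquad\Omega=\big[0,\tfrac1{1-\gamma}\big]^M.$$

**Problem Goal**

The learner knows $f:\Omega\to\mathbb R$, the policy class and the constants below, but not the MDP. It chooses parameters adaptively and observes one trajectory for each choice, of any length it wishes. With probability at least $3/4$, it must output $\hat\theta\in\Theta$ such that
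$$f(\mathbf J(\hat\theta))\ge f^*-\varepsilon,\qquad f^*=\max_{\theta\in\Theta}f(\mathbf J(\theta)),$$
where $\varepsilon\in(0,1]$. We count trajectories. Those used by our algorithms have length $O(\ln(2M/\varepsilon))$.

**Assumptions**

The numbering follows Guidobene et al. Their Assumption 4 is the case $k=\mu=0$ of ours.

**Assumption 1.** Rewards lie in $[0,1]^M$.

**Assumption 2.** On $\Theta$, $\|\nabla_\theta\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2_\theta\log\pi_\theta(a|s)\|\le S$ for all $s,a$.

**Assumption 3.** On $\Omega$, $\|\nabla f\|_\infty\le C$ and $\|\nabla f(\mathbf J)-\nabla f(\mathbf J')\|_\infty\le L_f\|\mathbf J-\mathbf J'\|$.

**Assumption 4.** For given $k\in\{0,\dots,M\}$ and $\mu\in[0,1]$, the function $f(\mathbf J)-\frac\Lambda2\|\mathbf J_{1:k}\|^2+\frac\mu2\|\mathbf J\|^2$ is concave. Here $\mathbf J_{1:k}$ denotes the first $k$ coordinates.

**Assumption 5.** There are a maximizer $\theta^*$, with return $\mathbf J^*$, and a number $\bar\varepsilon\in(0,1)$ such that every $\theta$ has a neighborhood $\mathcal U_\theta$ in $\Theta$ with the following properties.

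1. $\|\theta'-\theta''\|\le l\,\|\mathbf J(\theta')-\mathbf J(\theta'')\|$ for all $\theta',\theta''\in\mathcal U_\theta$.
2. $(1-s)\mathbf J(\theta)+s\mathbf J^*\in\mathbf J(\mathcal U_\theta)$ for all $s\in[0,\bar\varepsilon]$.

Item 2 is stated in the form that Guidobene et al. use in their Lemma F.1. Our hard instances satisfy more: $\mathbf J(\Theta)$ is convex and $\mathbf J$ has a global $l$-Lipschitz inverse.

Fix $\gamma$, any $G,S,l>0$, and any $C\ge2/(1-\gamma)$, $L_f\ge1$, $\Lambda\ge2$. The positive constants $c,K$, and those in $O(\cdot)$, depend only on these numbers unless stated otherwise. They may change from line to line.

Let $N^*=N^*(M,k,\mu,\varepsilon)$ be the least number of trajectories that suffices on all instances satisfying Assumptions 1–5. Write
$$\nu=\varepsilon+\mu,\qquad R=\frac{l\sqrt M}{1-\gamma},\qquad\Gamma=2+\min\{M,\ln(M/\varepsilon)\}.$$

The first lemma explains the exponent $\sqrt M$. All proofs are in the Appendix.

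**Lemma 1.** Let Assumptions 1, 2 and 5 hold.

(i) For every $\theta\in\Theta$ there is a path $(\theta_s)_{s\in[0,1]}$ in $\Theta$ from $\theta$ to $\theta^*$ with
$$\mathbf J(\theta_s)=(1-s)\mathbf J(\theta)+s\mathbf J^*,\qquad\|\theta_s-\theta\|\le sl\|\mathbf J^*-\mathbf J(\theta)\|\le sR.$$
In particular, $\Theta$ lies in the closed ball $B(\theta^*,R)$.

(ii) $d\le lG\sqrt M/(1-\gamma)^2$.

## Global Policy Search without Concavity

### Importance Sampling

Given $n$ trajectories from $\pi_{\theta_0}$, define
$$\omega_h(\tau|\theta_0,\theta)=\prod_{i=0}^h\frac{\pi_\theta(a_i|s_i)}{\pi_{\theta_0}(a_i|s_i)},\qquad\hat{\mathbf r}_h(\theta)=\frac1n\sum_\tau\omega_h(\tau|\theta_0,\theta)\,\mathbf r(s_h,a_h).$$

**Lemma 2.** Let Assumptions 1 and 2 hold, and let $\delta>0$ and $0<p\le1/2$. With probability at least $1-p$,
$$\sup_{\theta\in\Theta\cap B(\theta_0,\delta)}\|\hat{\mathbf r}_h(\theta)-\mathbf r_h(\theta)\|_\infty\le Ke^{2(h+1)G\delta}\sqrt{\frac{d+\ln(M/p)}n}.$$

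### Estimators

From now on, $\delta=\ln(1/\gamma)/(4G)$.

**Lemma 3.** Let Assumptions 1, 2 and 5 hold, and let $0<\xi\le1$ and $0<p\le1/2$. From $O(M^2(\sqrt M+\ln(1/p))/\xi^2)$ trajectories of $\pi_{\theta_0}$ one can build a continuous map $\hat{\mathbf J}:\Theta\cap B(\theta_0,\delta)\to\Omega$ such that $\sup\|\hat{\mathbf J}-\mathbf J\|_1\le\xi$ with probability at least $1-p$.

We denote this estimator by $\mathrm{Model}(\theta_0,\xi,p)$.

### Algorithms

Algorithm 1 guesses the optimal values of the non-concave objectives on a grid, following the treatment of indefinite quadratic programs by Vavasis (1992). For each guess $y$ it ascends the concave function
$$f_y(\mathbf J)=f(\mathbf J)-\tfrac\Lambda2\|\mathbf J_{1:k}-y\|^2.$$
The ascent is analyzed with the segment argument of hidden convexity (Zhang et al. 2021; Fatkhullin, He, and Hu 2025). Its parameters are
$$\zeta=\max\Big\{\frac\varepsilon4,\ \mu\min\Big\{1,\frac{\delta^2}{12l^2}\Big\}\Big\},\qquad\bar s=\min\Big\{1,\frac\delta R\Big\},$$
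$$C'=C+\frac\Lambda{1-\gamma},\qquad T=\Big\lceil\frac1{\bar s}\ln\frac{2C'M}{(1-\gamma)\zeta}\Big\rceil.$$
Let $Y$ be a grid in $[0,\frac1{1-\gamma}]^k$ that has a point within distance $\sqrt{2\zeta/\Lambda}$ of every point of this cube. We can take $|Y|\le(Kk/\nu)^{k/2}$. For $k=0$, this expression means $1$.

---

**Algorithm 1: Multi-Start Ascent**

1. For each $y\in Y$, choose any $\theta^y_0\in\Theta$. For $i=0,\dots,T-1$:
   - compute $\hat{\mathbf J}=\mathrm{Model}\big(\theta_i^y,\ \bar s\zeta/(4C'),\ 1/(8T|Y|)\big)$;
   - let $\theta^y_{i+1}$ maximize $f_y(\hat{\mathbf J}(\theta))$ over $\Theta\cap B(\theta_i^y,\delta)$.
2. For each $y\in Y$, compute $\hat{\mathbf J}^y=\mathrm{Model}\big(\theta^y_T,\ \varepsilon/(4C'),\ 1/(8|Y|)\big)$.
3. Maximize $f(\hat{\mathbf J}^y(\theta))$ over $y\in Y$ and $\theta\in\Theta\cap B(\theta_T^y,\delta)$, and output the maximizing $\theta$.

---

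Algorithm 2 estimates $\mathbf J$ on all of $\Theta$. Late rewards need a finer cover of $\Theta$ but less accuracy. Put $\xi=\varepsilon/(8CM)$ and $\xi_h=(1-\sqrt\gamma)\gamma^{-h/2}\xi$. Let $H$ be the least integer with $\gamma^H\le(1-\gamma)\xi$.

---

**Algorithm 2: Multi-Scale Cover**

1. For each $h<H$, choose a maximal $\frac R{h+1}$-separated set $Z_h\subseteq\Theta$.
2. At each point of $Z_h$, sample enough trajectories for Lemma 2 to give error $\xi_h$ within radius $\frac R{h+1}$, with failure probability $2^{-h-3}/|Z_h|$.
3. Set $\hat{\mathbf J}(\theta)=\mathrm{Proj}_\Omega\sum_{h<H}\gamma^h\hat{\mathbf r}_h(\theta)$, where $\hat{\mathbf r}_h(\theta)$ uses the point of $Z_h$ nearest to $\theta$.
4. Output an $\varepsilon/2$-maximizer of $f\circ\hat{\mathbf J}$.

---

## Analysis and Minimax Sample Complexity

### Upper Bounds

**Theorem 1.** Under Assumptions 1–5, Algorithm 1 succeeds using at most
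$$K\,\frac{M^4}{\varepsilon^2}\,\ln^2\frac{4M}\nu\,\Big(\frac{Kk}\nu\Big)^{k/2}$$
trajectories.

**Theorem 2.** Under Assumptions 1, 2, 3 and 5, Algorithm 2 succeeds using at most $\varepsilon^{-2}\,\Gamma^{K\sqrt M}$ trajectories.

Since $\Gamma\le M+2$, the rate $\varepsilon^{-2}$ requires no concavity when $M$ is fixed.

### Lower Bounds

The hard scalarizations are separable:
$$f(\mathbf J)=\sum_{m\le k}u(J_m)+\sum_{m>k}v(J_m).\tag{1}$$
Let $\kappa\in(0,1]$, and choose $J_0$ and $\eta$ with $0<\eta\le\min\{(1-\gamma)J_0,\,1-(1-\gamma)J_0\}$. We require $u$ and $v$ to be $C^2$ on $[J_0-\eta,J_0+\eta]$ and to satisfy there
$$u''\ge\kappa,\qquad|u'|\le C,\qquad\kappa\le v'\le C,\qquad v''\ge-\mu.\tag{2}$$

**Lemma 4.** There are $c_0\in(0,1]$ and $n_0\ge1$, depending also on $\kappa$ and $\eta$, with the following property. Let $f$ satisfy (1) and (2). Let $k,q,t,n$ be positive integers with $q+k\le c_0\sqrt M$, $\varepsilon\le c_0\gamma^tM$ and
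$$n_0\le n\le\min\left\{\Big(\frac t{137}\Big)^{q/2},\ \Big(\frac{c_0}{q\,(\varepsilon t+\mu(q+k))}\Big)^{k/2}\right\}.\tag{3}$$
Then there are a policy class and $n$ MDPs satisfying Assumptions 1, 2 and 5 such that any learner that succeeds on all of them uses at least $c_0\gamma^{2t}M^2n/\varepsilon^2$ trajectories.

The construction makes $n$ policies tie for the optimum. They differ only slightly in the non-concave objectives. In the other objectives they are far enough apart that $t$ actions tell them apart, which defeats importance sampling. One of them receives a hidden bonus. The difficulty is to keep the set of returns convex, and the curvature of $u$ pays for this.

The geometry is inspired by Goldfarb's cubes, whose planar shadows have exponentially many vertices (see Amenta and Ziegler 1999). The last step is the change of measure of Auer et al. (2002).

We apply the lemma to the increasing scalarization
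$$f(\mathbf J)=\sum_{m=1}^MJ_m+\frac12\sum_{m\le k}J_m^2-\frac\mu2\sum_{m>k}J_m^2,\qquad\mu\le\frac{1-\gamma}2.\tag{4}$$
It satisfies Assumptions 3 and 4. It also satisfies (2) with $\kappa=\eta=\frac12$ and $J_0=\frac1{2(1-\gamma)}$.

**Theorem 3.** There is $c>0$ such that, if $k\ge1$, $\nu\le c$ and $k\ln(1/\nu)\le c\min\{\sqrt M,\nu^{-1/2}\}$, then
$$N^*\ge c\,\frac{M^2}{\varepsilon^2}\Big(\frac c{\nu\,k^2\ln^2(1/\nu)}\Big)^{k/2}.$$

Fix $k$, set $\mu=0$ and take $M=\lceil Kk^2\ln^2(1/\varepsilon)\rceil$. Theorem 3 then shows that any guarantee of the form $\tilde O(M^a/\varepsilon^b)$ has $b\ge2+k/2$, however large $a$ is. Theorem 1 attains this exponent. For $k=1$, the lower bound already holds for $f(\mathbf J)=\sum_mJ_m+J_1^2/2$.

### Joint Dependence on $\varepsilon$ and $M$

**Theorem 4.** There is $M_0$ such that, for $M\ge M_0$, $1\le k\le M$ and $\nu\le M^{-2}$,
$$cD\le\ln(\varepsilon^2N^*)\le KD,\qquad\text{where }D=\min\{k\ln(1/\nu),\ \sqrt M\ln\Gamma\}.$$

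In particular, for $k=1$, $\mu=0$ and $\varepsilon\le M^{-\sqrt M}$, we obtain $N^*=M^{\Theta(\sqrt M)}/\varepsilon^2$. On this scale, one non-concave objective is as costly as an arbitrary scalarization.

**Corollary 1.** Fix $u\in C^2[0,\frac1{1-\gamma}]$ with $u'>0$, and let $f(\mathbf J)=\sum_mu(J_m)$. Consider all instances with this $f$ that satisfy Assumptions 1, 2 and 5, and let constants depend on $u$.

(i) If $u$ is concave, $\tilde O(M^4/\varepsilon^2)$ trajectories suffice.

(ii) Otherwise, for large $M$ and $\varepsilon\le M^{-2}$, the minimax number of trajectories is $\varepsilon^{-2}\,\Gamma^{\Theta(\sqrt M)}$.

At $\varepsilon=M^{-2}$, the second case already costs $(\ln M)^{\Theta(\sqrt M)}$ trajectories.

## Conclusion

In the setting of Guidobene et al., concavity allows the rate $\varepsilon^{-2}$ to be combined with polynomial dependence on $M$. With a fixed number of non-concave objectives, either property can be kept, but not both. Strong concavity of the other objectives, with a fixed modulus, restores both.

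Our bounds leave the power of $M$ in the polynomial regime between $2$ and $4$. They concern samples only, since the algorithms solve non-convex empirical problems. The lower bounds use the requirement, shared with Guidobene et al., that the output belong to the policy class.

## References

- Amenta, N.; and Ziegler, G. M. 1999. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223.
- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. E. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32.
- Bai, Q.; Agarwal, M.; and Aggarwal, V. 2022. Joint optimization of concave scalarized multi-objective reinforcement learning with policy gradient based algorithm. *JAIR* 74.
- Fatkhullin, I.; He, N.; and Hu, Y. 2025. Stochastic optimization under hidden convexity. *SIAM J. Optim.* 35.
- Ganesh, S.; and Aggarwal, V. 2026. Breaking the bias barrier in concave multi-objective reinforcement learning. arXiv:2603.08518.
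- Guidobene, D.; Benedetti, L.; and Arapovic, D. 2025. Variance reduced policy gradient method for multi-objective reinforcement learning. arXiv:2508.10608.
- Metelli, A. M.; Papini, M.; D'Oro, P.; and Restelli, M. 2021. Policy optimization as online learning with mediator feedback. *AAAI*.
- Papini, M.; Metelli, A. M.; Lupo, L.; and Restelli, M. 2019. Optimistic policy optimization via multiple importance sampling. *ICML*.
- Vavasis, S. A. 1992. Approximation algorithms for indefinite quadratic programming. *Math. Programming* 57.
- Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y. 2026. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562.
- Wang, Y.; Balakrishnan, S.; and Singh, A. 2018. Optimization of smooth functions with noisy observations: local minimax rates. arXiv:1803.08586.
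- Zhang, J.; Ni, C.; Yu, Z.; Szepesvári, C.; and Wang, M. 2021. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*.

# Appendix

## A Proof of Lemma 1

(i) A *lift from $\theta$* is a continuous path in $\Theta$ that starts at $\theta$ and has return $(1-s)\mathbf J(\theta)+s\mathbf J^*$ at time $s$.

Inverting $\mathbf J$ on $\mathcal U_\theta$ gives a lift on $[0,\bar\varepsilon]$ with Lipschitz constant $l\|\mathbf J^*-\mathbf J(\theta)\|$. Restarting at the endpoint continues along the same segment. After $i$ steps the lift is defined on $[0,1-(1-\bar\varepsilon)^i]$, with the same Lipschitz constant. It extends to $[0,1]$ because $\Theta$ is closed.

Two lifts from $\theta$ agree on a non-empty closed set of times. This set is also open, since $\mathbf J$ is locally injective. Hence the lift is unique.

Let $\theta^{(i)}\to\theta$. The lifts from the $\theta^{(i)}$ are $R$-Lipschitz. By Arzelà–Ascoli, every subsequence of them has a uniformly convergent subsequence, and its limit must be the lift from $\theta$. So the endpoint of the lift depends continuously on $\theta$.

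The endpoint lies in $\mathbf J^{-1}(\mathbf J^*)$, which is discrete by local injectivity. Since $\Theta$ is connected, the endpoint does not depend on $\theta$. It equals $\theta^*$, because the lift from $\theta^*$ is constant.

(ii) At an interior point of $\Theta$, the Jacobian of $\mathbf J$ is
$$A=\sum_{h\ge0}\gamma^h\,\mathbb E\Big[\mathbf r(s_h,a_h)\Big(\sum_{i\le h}\nabla_\theta\log\pi_\theta(a_i|s_i)\Big)^{\!\top}\Big].$$
The rank-one matrix inside the expectation has nuclear norm at most $\sqrt M(h+1)G$. Thus $\|A\|_*\le G\sqrt M/(1-\gamma)^2$. Assumption 5 gives $\|Ae\|\ge\|e\|/l$ for all $e\in\mathbb R^d$, so $\|A\|_*\ge d/l$. □

## B Bounding the Estimation Error

We use Dudley's inequality in tail form (Vershynin 2018, Theorem 8.1.6). Suppose that a process on $\mathcal T$ has sub-Gaussian increments, $\|Z_\theta-Z_{\theta'}\|_{\psi_2}\le L\|\theta-\theta'\|$. Then, for $x\ge0$, with probability at least $1-2e^{-x^2}$,
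$$\sup_{\theta,\theta'}|Z_\theta-Z_{\theta'}|\le KL\Big(\int_0^\infty\sqrt{\ln\mathcal N(\mathcal T,r)}\,dr+x\operatorname{diam}\mathcal T\Big).$$
Here $\mathcal N$ is the covering number and $K$ is universal.

*Proof of Lemma 2.* Put $\mathcal T=\Theta\cap B(\theta_0,\delta)$ and $g=(h+1)G\delta$. Let $Z_\theta$ be one coordinate of $\hat{\mathbf r}_h(\theta)-\mathbf r_h(\theta)$. It has mean zero, because $\omega_h$ is the likelihood ratio of the trajectory up to $a_h$.

On the convex set $\mathcal T$, the weight $\omega_h$ is at most $e^g$ and is $(ge^g/\delta)$-Lipschitz in $\theta$. By Hoeffding's inequality we may take $L=O(ge^g/(\delta\sqrt n))$. The entropy integral is $O(\delta\sqrt d)$.

Bound $Z_{\theta_0}$ by Hoeffding's inequality, use $ge^g\le e^{2g}$, and take a union bound over the $M$ coordinates. □

*Proof of Lemma 3.* Let $H'$ be the least integer with $M\gamma^{H'}/(1-\gamma)\le\xi/2$, and put $\hat{\mathbf J}=\mathrm{Proj}_\Omega\sum_{h<H'}\gamma^h\hat{\mathbf r}_h$. The projection does not increase the error in any coordinate.

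Apply Lemma 2 at each $h$ with failure probability $2^{-h-1}p$. We have $e^{2(h+1)G\delta}=\gamma^{-(h+1)/2}$ and, by Lemma 1, $d=O(\sqrt M)$. Hence
$$\sup\|\hat{\mathbf J}-\mathbf J\|_1\le\frac\xi2+KM\sum_{h\ge0}\gamma^{h/2}\sqrt{\frac{\sqrt M+h+\ln(1/p)}n}\le\frac\xi2+KM\sqrt{\frac{\sqrt M+\ln(1/p)}n}.$$
The stated sample size makes this at most $\xi$. □

## C Upper Bounds

### C.1 Proof of Theorem 1

With probability at least $3/4$, all calls to Model are accurate. We work on this event.

Each $f_y$ is $\mu$-strongly concave, is $C'$-Lipschitz for $\|\cdot\|_1$, and is at most $f$. Choose $y\in Y$ with $f_y(\mathbf J^*)\ge f^*-\zeta$, and put $e_i=f_y(\mathbf J^*)-f_y(\mathbf J(\theta_i^y))$.

By Lemma 1, $\Theta\cap B(\theta_i^y,\delta)$ contains a point with return $(1-\bar s)\mathbf J(\theta_i^y)+\bar s\mathbf J^*$. Comparing $\theta^y_{i+1}$ with this point gives
$$e_{i+1}\le(1-\bar s)e_i+\bar s\zeta/2.$$
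Since $e_0\le C'M/(1-\gamma)$, we get $e_T\le\zeta$. Therefore $\mathbf J_T=\mathbf J(\theta_T^y)$ satisfies $f_y(\mathbf J_T)\ge f^*-2\zeta$.

If $\zeta=\varepsilon/4$, then $\theta_T^y$ is $\varepsilon/2$-optimal. Otherwise $\zeta\le\mu\delta^2/(12l^2)$. The midpoint of $\mathbf J_T$ and $\mathbf J^*$ is achievable by Lemma 1, so
$$f^*\ge f_y\Big(\frac{\mathbf J_T+\mathbf J^*}2\Big)\ge f^*-\frac{3\zeta}2+\frac\mu8\|\mathbf J_T-\mathbf J^*\|^2.$$
This gives $\|\mathbf J_T-\mathbf J^*\|\le\delta/l$, and Lemma 1 yields $\theta^*\in B(\theta_T^y,\delta)$.

In both cases, the search in step 3 includes an $\varepsilon/2$-optimal point. Its estimation error costs at most another $\varepsilon/2$.

For the count, put $L=\ln(4M/\nu)$. Then $\zeta\ge c\nu$, $\bar s\ge c/\sqrt M$, $T=O(\sqrt ML)$ and $\ln(8T|Y|)=O((k+1)L)$. By Lemma 3, the number of trajectories is
$$O\Big(|Y|\,M^2\big(\sqrt M+(k+1)L\big)\Big(\frac{M^{3/2}L}{\nu^2}+\frac1{\varepsilon^2}\Big)\Big)=O\Big((k+1)|Y|\frac{M^4L^2}{\varepsilon^2}\Big).$$
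Finally, $k+1\le4^{k/2}$. □

### C.2 Proof of Theorem 2

With probability at least $3/4$, all estimates are accurate. Then $\|\hat{\mathbf J}-\mathbf J\|_\infty\le\xi+\sum_h\gamma^h\xi_h\le2\xi$ on $\Theta$. So $|f\circ\hat{\mathbf J}-f\circ\mathbf J|\le\varepsilon/4$, and the output is $\varepsilon$-optimal.

Lemma 1 and a volume comparison give $|Z_h|\le(2h+3)^d$, with $d=O(\sqrt M)$. The exponential factor in Lemma 2 is $e^{2GR}=e^{O(\sqrt M)}$. Also $\xi_h\le1$ for $h<H$, so rounding up the sample sizes costs only a constant factor. Each point of $Z_h$ therefore uses at most $e^{O(\sqrt M)}(h+1)\gamma^h/\varepsilon^2$ trajectories. The total is at most
$$\frac{e^{O(\sqrt M)}}{\varepsilon^2}\sum_{h<H}\gamma^h(2h+3)^{d+1}\le\frac{e^{O(\sqrt M)}}{\varepsilon^2}\max_{h<H}\gamma^{h/2}(2h+3)^{d+1}.$$
The expression under the maximum decreases for $h\ge K(d+1)$. So the maximum is at most $(K\min\{H,d+1\})^{d+1}\le\Gamma^{O(\sqrt M)}$. □

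## D Proof of Lemma 4

In this section, implied constants may depend on $\kappa$ and $\eta$, but not on $c_0$. We take $c_0$ small enough for each of the finitely many requirements below. Note that $M\ge4/c_0^2$.

### D.1 Distinguishable Policies

For $x\in[-\frac12,\frac12]^q$, draw $t$ independent vectors in $\{\pm1\}^q$, each with independent coordinates and mean $x$.

**Lemma D.1.** There are points $x^1,\dots,x^n$ in this cube and disjoint events $E_1,\dots,E_n$ whose probabilities $\phi_j(x)$ satisfy
$$\phi_j(x^j)\ge\tfrac12,\qquad\|\nabla\phi_j\|\le2\sqrt t,\qquad\|\nabla^2\phi_j\|\le2t.$$

*Proof.* Take a maximal subset of the cube with pairwise distances greater than $r=\sqrt{8q/t}$. The balls of radius $r$ around its points cover the cube. Each has volume at most $(2\pi er^2/q)^{q/2}\le(137/t)^{q/2}$. By (3), the set has at least $n$ points.

Let $E_j$ be the event that the empirical mean is within $r/2$ of $x^j$. These events are disjoint. The mean squared error of the empirical mean is at most $q/t$, so Markov's inequality gives $\phi_j(x^j)\ge1/2$.

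Let $\ell',\ell''$ be the first two derivatives of the log-likelihood along a unit vector. Then $\ell''\le0$. One sign with mean $x_i$ has Fisher information $1/(1-x_i^2)\le4/3$, so $\mathbb E[\ell'^2]=\mathbb E[-\ell'']\le4t/3$. The derivative bounds follow from $\phi_j'=\mathbb E[1_{E_j}\ell']$ and $\phi_j''=\mathbb E[1_{E_j}(\ell'^2+\ell'')]$. □

### D.2 The Parameter Set

Define
$$d=q+k+1,\qquad\sigma=2\sqrt d\max\{G^{-1},S^{-1/2}\},$$
$$b=\lceil(2\sigma/(\eta l))^2\rceil,\qquad M_z=M-k-(q+k)b.$$
Then $b=O(d)$ and $d^2\le4c_0^2M$, so $M_z\ge M/2\ge b$. Define also
$$\varrho=n^{-1/k},\qquad\lambda=\frac{\kappa\eta^2\varrho^2}{200q},\qquad\alpha=\frac{4\varepsilon}{M_z\kappa\eta},\qquad\beta=\alpha\gamma^{-t}.$$
The hypotheses of the lemma give $\alpha\le\beta\le1/2$ and
$$\varepsilon t+\mu d=O(c_0\lambda).\tag{5}$$
Since $\lambda\le1$, it follows that $2\alpha t\le1$.

Choose $y^1,\dots,y^n$ from a grid of spacing $\varrho$ in $[-\frac12,\frac12]^k$. Let
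$$X(y)=\sum_{j=1}^nx^j\,\chi\Big(\frac{y-y^j}\varrho\Big),\qquad\chi(y)=(1-4\|y\|^2)_+^3.$$
The function $\chi$ is $C^2$, with $\|\nabla\chi\|\le12$ and $\|\nabla^2\chi\|\le120$. The supports of the summands have disjoint interiors. Hence $X(y^j)=x^j$ and $X(y)\in[-\frac12,\frac12]^q$. Moreover, for every $e$,
$$\|X'(y)e\|\le\frac{6\sqrt q}\varrho\|e\|,\qquad\|X''(y)[e,e]\|\le\frac{60\sqrt q}{\varrho^2}\|e\|^2.\tag{6}$$

Let $V(z)=v(J_0+\eta z)$ on $[-1,1]$. Then $\kappa\eta\le V'\le C\eta$ and $V''\ge-\mu$. For $w=(x,y)\in Q=[-\frac12,\frac12]^{q+k}$, put
$$U(w)=\sum_{m\le k}u(J_0+\eta y_m)+b\sum_{i\le q+k}V(w_i),\qquad W(w)=U(w)+\lambda\|x-X(y)\|^2.$$

**Lemma D.2.** Let $F_0=M_zV(1/4)+W(0)$. The equation
$$M_zV(\psi(w))+W(w)=F_0\tag{7}$$
defines a function $\psi:Q\to[\frac18,\frac38]$. The functions $\psi$ and $\psi\pm\alpha\phi_j$ are concave on $Q$.

*Proof.* By (6) and $\lambda q/\varrho\le1$, we have $\|\nabla W\|=O(d^{3/2})$. Thus $|W(w)-W(0)|=O(d^2)\le M_z\kappa\eta/8$. Since $V'\ge\kappa\eta$, equation (7) has a unique solution in $[\frac18,\frac38]$, and this solution is $C^2$ in $w$.

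We have $\|x-X(y)\|\le\sqrt q$. By (6), the second derivative of $\|x-X(y)\|^2$ along $(e_x,e_y)$ is
$$2\|e_x-X'e_y\|^2-2\langle x-X,X''[e_y,e_y]\rangle\ \ge\ \|e_x\|^2-\frac{192q}{\varrho^2}\|e_y\|^2.$$
The terms of $U$ that involve $u$ have second derivative at least $\kappa\eta^2\|e_y\|^2$. Also $\kappa\eta^2-192q\lambda/\varrho^2=\kappa\eta^2/25\ge\lambda$. Therefore $\nabla^2W\succeq(\lambda-\mu b)I$.

Differentiating (7) gives $\|\nabla\psi\|=O(d^{3/2}/M)$ and
$$M_zV'(\psi)\nabla^2\psi=-\nabla^2W-M_zV''(\psi)\nabla\psi\nabla\psi^\top\preceq-\big(\lambda-\mu b-O(\mu d^3/M)\big)I.$$
Both error terms are $O(\mu d)$, so their sum is at most $\lambda/2$ by (5). Using (5) again,
$$\nabla^2\psi\preceq-\frac\lambda{2M_zC\eta}I\preceq-\frac{8\varepsilon t}{M_z\kappa\eta}I=-2\alpha t\,I.$$
Since $\|\nabla^2\phi_j\|\le2t$, the claim follows. □

Take the action set $\{\pm1\}^d$ and the policy class
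$$\Theta=\{\sigma\cdot(w,z):w\in Q,\ |z|\le\psi(w)\},\qquad\pi_\theta(a|s)=\prod_{i=1}^d\frac{1+a_i\theta_i/\sigma}2.$$
The set $\Theta$ is compact and convex, with non-empty interior. Assumption 2 holds because $\|\nabla\log\pi_\theta\|\le2\sqrt d/\sigma\le G$ and $\|\nabla^2\log\pi_\theta\|\le4/\sigma^2\le S$.

### D.3 The MDPs

In MDP $j$, the state at times $0,\dots,t-1$ is the list of actions taken so far. We regard $E_j$ as an event about the first $q$ coordinates of the first $t$ actions. The state at time $t$ is $\oplus$ with probability $(1+\beta1_{E_j})/2$, and $\ominus$ otherwise. The process then enters an absorbing state. In the reference MDP $0$, the probability of $\oplus$ is always $1/2$.

Each objective is attached to a coordinate of $(w,z)$:

- objective $m\le k$ is attached to $y_m$;
- each coordinate of $w$ has $b$ further objectives;
- the remaining $M_z$ objectives are attached to $z$.

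Every reward equals $(1-\gamma)J_0$, with two modifications. In the initial state, an objective attached to coordinate $i$ receives an additional $\eta a_i$. In the states $\oplus$ and $\ominus$, the objectives attached to $z$ receive an additional $\eta$ and $-\eta$, respectively. Assumption 1 holds by the choice of $\eta$.

In MDP $j$, an objective attached to $w_i$ has return $J_0+\eta w_i$. An objective attached to $z$ has return $J_0+\eta z'$, where $z'=z+\alpha\phi_j(x)$. So the value of $\theta=\sigma\cdot(w,z)$ is
$$F_j(\theta)=U(w)+M_zV(z+\alpha\phi_j(x)).\tag{8}$$

We now check Assumption 5. The set $\mathbf J(\Theta)$ is an affine image of
$$\{(w,z'):w\in Q,\ -(\psi-\alpha\phi_j)\le z'\le\psi+\alpha\phi_j\},$$
which is convex by Lemma D.2. Let $\Delta$ denote the difference between the values at two parameters. Since $M_z\ge b$,
$$\|\Delta\theta\|\le\sigma(1+2\alpha\sqrt t)\|\Delta(w,z')\|\le\frac{2\sigma}{\eta\sqrt b}\|\Delta\mathbf J\|\le l\|\Delta\mathbf J\|.$$
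Thus Assumption 5 holds. The neighborhoods may have any prescribed radius $r>0$, provided $\bar\varepsilon<r/R$.

### D.4 End of Proof

By (7), every point of $\Theta$ satisfies
$$U(w)+M_zV(z)\le F_0-\lambda\|x-X(y)\|^2\le F_0.$$
Equality holds throughout at $w=(x^j,y^j)$, $z=\psi(w)$. From (8) and the bounds on $V'$, we obtain
$$\max_\Theta F_j\ge F_0+\frac{M_z\kappa\eta\alpha}2=F_0+2\varepsilon,\qquad F_j(\theta)\le F_0+\frac{4C\varepsilon}\kappa\phi_j(x).$$
So an $\varepsilon$-optimal point of MDP $j$ has $\phi_j(x)\ge\kappa/(4C)$. The events $E_j$ are disjoint, so $\sum_j\phi_j(x)\le1$. Hence a given output is $\varepsilon$-optimal in at most $4C/\kappa$ of the $n$ MDPs. Take $n_0=\lceil16C/\kappa\rceil$, so that this is at most a quarter of them.

Consider a learner that uses at most $N$ trajectories. Let $P_j$ be the law of its interaction with MDP $j$, and let $N_j$ count the trajectories on which $E_j$ occurs. Then $\sum_jN_j\le N$. The chain rule for relative entropy gives
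$$\mathrm{KL}(P_0\|P_j)\le-\tfrac12\ln(1-\beta^2)\,\mathbb E_0[N_j]\le\beta^2\,\mathbb E_0[N_j].$$
By the inequalities of Pinsker and Jensen, the average success probability over the $n$ MDPs is at most
$$\frac14+\sqrt{\frac{\beta^2N}{2n}}.$$
If this is at least $3/4$, then
$$N\ge\frac n{2\beta^2}\ge\frac{\kappa^2\eta^2}{128}\cdot\frac{\gamma^{2t}M^2n}{\varepsilon^2}.\qquad\square$$

## E Lower Bounds

### E.1 Proof of Theorem 3

Apply Lemma 4 to (4) with $t=548$ and $q=\lceil k\log_2(1/\nu)\rceil\ge k$. The conditions $q+k\le c_0\sqrt M$ and $\varepsilon\le c_0\gamma^tM$ hold when $c$ is small.

Put $A=c_0/(q(\varepsilon t+\mu(q+k)))$. For a constant $c'>0$ independent of $c$,
$$\frac{c'}{\nu k^2\ln^2(1/\nu)}\le A\le\frac1\nu.$$
The upper bound gives $A^{k/2}\le2^q=(t/137)^{q/2}$. The lower bound gives $A\ge c'/c^2\ge n_0^2$ when $c$ is small. Hence $n=\lfloor A^{k/2}\rfloor$ satisfies (3), and Lemma 4 gives the claim. □

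### E.2 Proof of Theorem 4

Since $1\le k\le M\le\nu^{-1/2}$, Theorem 1 gives $\ln(\varepsilon^2N^*)=O(k\ln(1/\nu))$. Theorem 2 gives the bound $O(\sqrt M\ln\Gamma)$.

For the lower bound, let $q=\lfloor c_0\sqrt M/2\rfloor$ and $k'=\min\{k,q\}$. Use (4) with $k'$ in place of $k$. This scalarization also satisfies Assumption 4 with index $k$. Set
$$t=\begin{cases}548&\text{if }k\ln(1/\nu)\le\sqrt M,\\548\lceil\Gamma^{1/4}\rceil&\text{otherwise.}\end{cases}$$
Since $\varepsilon\le M^{-2}$, we have $t=O(\min\{M,\ln(1/\varepsilon)\}^{1/4})$. So $\varepsilon\le c_0\gamma^tM$ for large $M$. We show that both terms of the minimum in (3) are at least $e^{cD}$.

The logarithm of the first term is $q\ln2$ in the first case, where $D\le\sqrt M$. In the second case it is at least $(q/8)\ln\Gamma$. Both quantities are at least $cD$.

For large $M$, we have $q(\varepsilon t+\mu(q+k'))\le\nu M\le\sqrt\nu$. So the second term is at least $(c_0/\sqrt\nu)^{k'/2}\ge\nu^{-k'/8}$. Its logarithm is at least $D/8$ if $k'=k$, and at least $(q/4)\ln M\ge cD$ if $k'=q$.

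As $M\to\infty$, $D\to\infty$ uniformly in the other parameters. We may therefore apply Lemma 4 with $n=\lfloor e^{cD}\rfloor$, which gives
$$\ln(\varepsilon^2N^*)\ge cD-O(t).$$
In the first case $t$ is constant. In the second case $t=O(M^{1/4})$ and $D\ge\sqrt M\ln2$. Thus $t=o(D)$ in both cases. □

### E.3 Proof of Corollary 1

Enlarge $C$ and $L_f$ to bound $|u'|$ and $|u''|$. Part (i) is Theorem 1 with $k=\mu=0$. The upper bound in (ii) is Theorem 2.

If $u$ is not concave, then $u''(J_0)>0$ at some interior point $J_0$. Condition (2) then holds with $v=u$, $\mu=0$ and small enough $\kappa,\eta$. The scalarization has the form (1) for every index. So the argument of Section E.2 applies to it with $k=M$ and $k'=q$, where $D=\sqrt M\ln\Gamma$. □
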